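# On the Expressive Power and the Depth of Equivariant Equilibrium Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-equivariant networks are trained to map the payoff matrices of a game to an equilibrium in one forward pass. Which equilibria they can represent, and how many layers they need, has remained open. We answer both questions for Nash equilibria of two-player games with $n$ actions per player. Row-and-column attention of depth $2n-2$ can output an exact Nash equilibrium of every game in any finite family. Our main result is that linear depth is necessary, even for a constant approximation error, at unlimited width, and with tokens indexed by $k$-tuples of actions for any fixed $k$. The bound is unconditional. It extends to every equivariant circuit of polynomial size, and circuits of size $n^{o(\log n/\log\log n)}$ still need depth $n^{1-o(1)}$. In contrast, logarithmic depth suffices for approximate coarse correlated equilibria of optimal welfare. For correlated equilibria of optimal welfare, row-and-column attention fails at every depth, while tokens on triples succeed at logarithmic depth.

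## 1 INTRODUCTION

Many multi-agent learning methods solve normal-form games in an inner loop, and a growing line of work replaces this step by a neural network (Marris et al., 2022; Liu et al., 2024; Thoma et al., 2026). Since the names of actions carry no meaning, these networks are made equivariant to relabeling. They keep a feature for each action or joint action, and exchange information by pooling or attention along the axes of the payoff tensor.

The theory of these models is incomplete. Duan et al. (2023a) bound the generalization error of a given class of solvers. Duan et al. (2023b) study what is gained and lost by requiring equivariance. Neither result says what a layered architecture can compute. Every game has an equilibrium that respects its symmetries (Nash, 1951), but a network may also confuse actions that no symmetry relates. The representation question has been answered for linear and semidefinite programs (Chen et al., 2023; Qian and Morris, 2026). To our knowledge it has been open for Nash equilibria, which do not form a convex set.

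Known hardness results do not decide it either. The quasi-polynomial lower bound for approximate Nash equilibria is conditional (Rubinstein, 2016). It also concerns running time, so it leaves open that a few sufficiently wide layers are enough.

**Our Work.** We determine the depth that equivariant networks need for Nash equilibria, and the order that they need for optimal correlated equilibria. Table 1 summarizes the results.

- In Section 3, we prove that the depth needed for an $\varepsilon$-Nash equilibrium is $\Theta(n)$, for every fixed order $k\ge2$ and every $0\le\varepsilon\le10^{-7}$. We then extend the lower bound to arbitrary equivariant circuits.
- In Section 4, we show that correlated play needs exponentially fewer layers. Order 2 suffices for optimal coarse correlated equilibria. Order 3 is necessary and sufficient for optimal correlated equilibria.

**Table 1:** Depth on $n\times n$ games for a small constant $\varepsilon$. Upper bounds hold on every finite family of games, with unrestricted width.

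| Target | Order 2 | Fixed order $k\ge3$ |
|---|---|---|
| Any $\varepsilon$-Nash equilibrium | $\Theta(n)$ | $\Theta(n)$ |
| Any $\varepsilon$-Nash equilibrium, constant-sum games | $O(\log n)$ | $O(\log n)$ |
| $\varepsilon$-coarse correlated equilibrium of optimal welfare | $O(\log n)$ | $O(\log n)$ |
| $\varepsilon$-correlated equilibrium of optimal welfare | impossible | $O(\log n)$ |

## 2 PRELIMINARIES AND BACKGROUND

We recall the equilibrium notions and the color refinements used below.

**Games.** A game has disjoint action sets $A,B$ of size $n\ge2$ and payoff matrices $R,C\in[0,1]^{A\times B}$. We write $V=A\cup B$.

A pair $(x,y)$ of mixed strategies is an *$\varepsilon$-Nash equilibrium* if neither player gains more than $\varepsilon$ by deviating. It is *$\varepsilon$-well-supported* if every action played with positive probability earns within $\varepsilon$ of a best response.

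A distribution $\sigma$ on $A\times B$ is an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if
$$\mathbb E_\sigma[R(\pi(a),b)-R(a,b)]\le\varepsilon\quad\text{for all }\pi:A\to A,$$
and likewise for the column player. It is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if this holds for constant maps $\pi$. Its *welfare* is $\mathbb E_\sigma[R+C]$.

**Color refinement.** The *type* $\operatorname{tp}(\mathbf v)$ of a tuple of actions records the owner of each entry, which entries are equal, and both payoffs for each pair of a row entry and a column entry. *Action colors* are defined by
$$\chi_0(v)=\operatorname{tp}(v),\qquad \chi_{t+1}(v)=\big(\chi_t(v),\{\!\{(\operatorname{tp}(v,w),\chi_t(w)):w\in V\}\!\}\big).$$
*Pair colors* are defined by
$$\xi_0(v,w)=\operatorname{tp}(v,w),\qquad \xi_{t+1}(v,w)=\big(\xi_t(v,w),\{\!\{(\xi_t(v,z),\xi_t(z,w)):z\in V\}\!\}\big).$$
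These are the first two levels of the Weisfeiler–Leman (WL) hierarchy, applied to the payoff matrices.

## 3 THEORETICAL ANALYSIS OF EQUIVARIANT NASH SOLVERS

We first define the models and show that linear depth suffices. We then give the matching lower bound. Proofs are in Appendix B.1.

**Definition 3.1 (Order-$k$ Solver).** Let $k\ge2$. An order-$k$ solver of depth $T$ keeps a feature $h^t(\mathbf v)$ for each $\mathbf v\in V^k$. The initial feature is a function of $\operatorname{tp}(\mathbf v)$, and
$$h^{t+1}(\mathbf v)=U_t\Big(h^t(\mathbf v),\big(\{\!\{h^t(\mathbf v[i\to w]):w\in V\}\!\}\big)_{i=1}^k\Big),$$
where $\mathbf v[i\to w]$ has $w$ in position $i$. Let $\mathcal H$ be the multiset of all final features. A solver that outputs strategies gives action $v$ the probability $\rho(h^T(v,\dots,v),\mathcal H)$. A solver that outputs a joint distribution gives $(a,b)$ the probability $\rho(h^T(a,b,\dots,b),\mathcal H)$. The functions $U_t$ and $\rho$ are arbitrary and may depend on $n$.

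Pooling or attention along a row, a column or the whole matrix costs a bounded number of order-2 layers. The same holds for attention between action embeddings, which can be stored at the tuples $(v,v)$. A solver can simulate one of lower order by ignoring positions.

By induction on $t$, an order-2 solver can hold $(\operatorname{tp}(v,w),\chi_t(v),\chi_t(w))$ at $(v,w)$ after $t$ layers. An order-3 solver can hold all the colors $\xi_t(v_i,v_j)$ at $(v_1,v_2,v_3)$, since it can update $\xi_t(v_i,v_j)$ by varying a position other than $i$ and $j$.

A concrete instance is *neighbor attention*, in which head $i$ of token $\mathbf v$ attends to the tokens $\mathbf v[i\to w]$. The next lemma uses the argument by which Zhou et al. (2024, Theorem 4.2) simulate WL with this mechanism.

**Lemma 3.2.** *On any finite family of $n\times n$ games, every order-$k$ solver is realized exactly by a neighbor-attention transformer of the same order and depth, with ReLU MLPs and mean pooling at the readout.*

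**Depth of Order-$k$ Solvers.** The lowest order already represents exact equilibria.

**Theorem 3.3.** *There is an order-2 solver of depth $2n-2$ that outputs an exact Nash equilibrium of every $n\times n$ game.*

Our main theorem shows that neither approximation nor a higher fixed order saves more than a constant factor.

**Theorem 3.4.** *For all $n,k\ge2$ there is an $n\times n$ game, with payoffs that are multiples of $1/50$, on which every order-$k$ solver that outputs a $10^{-7}$-Nash equilibrium has depth*
$$T\ \ge\ \frac{n}{(10^9k)^k}-1 .$$

Thus the optimal depth is $\Theta(n)$ for each fixed $k$. For fixed $\gamma\in(0,1)$ and large $n$, every order $k\le(1-\gamma)\log n/\log\log n$ still needs depth at least $n^\gamma-1$. A single game defeats all shallow solvers, including those trained on that game.

The proof has three steps. First, we build a game on a path whose approximate equilibria all sit at the far end. Second, we attach a polynomial *key* to each action, so that two actions interact only when their keys agree at a shared point. The symmetries of this game force a solver to find the zero key at the far end. Third, we show that each layer can recognize the zero key at only five more positions of the path.

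**Arbitrary Equivariant Architectures.** The lower bound does not depend on tokens being tuples.

**Definition 3.5 (Equivariant Circuit).** A circuit is a directed acyclic graph with labeled wires. Its inputs are constants and the entries of $R,C$, and it has one output gate per action. Each non-input gate applies an arbitrary function to the multiset of (label, value) pairs on its incoming wires. The circuit is *equivariant* if $\operatorname{Sym}(A)\times\operatorname{Sym}(B)$ acts on the gates, preserving wires, labels, constants and gate functions, and permuting payoff inputs and outputs in the natural way.

This includes equivariant MLPs whose neurons are permuted by relabelings, with weights as wire labels. It also includes dense, sparse and triangular attention.

**Theorem 3.6.** *For all $n,s\ge2$ there is an $n\times n$ game on which every equivariant circuit with fewer than $\binom ns$ gates that outputs a $10^{-7}$-Nash equilibrium has depth at least*
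$$\frac1{2s}\left(\frac{n}{(4\cdot10^9s)^{4s}}-1\right).$$
*In particular, polynomial size forces depth $\Omega(n)$, and size $n^{o(\log n/\log\log n)}$ forces depth $n^{1-o(1)}$.*

## 4 SHALLOW SOLVERS FOR CORRELATED PLAY

Neural solvers are also used to select correlated equilibria, for instance by welfare (Marris et al., 2022). Here depth is cheap and order is what matters. Proofs are in Appendix B.2.

### 4.1 Coarse Correlated Equilibria

**Theorem 4.1.** *Let $\varepsilon>0$. For every finite family of $n\times n$ games, some order-2 solver of depth $3\lceil\varepsilon^{-2}\ln n\rceil$ outputs on each game an $\varepsilon$-CCE whose welfare is at least that of every exact CCE. On constant-sum games, the same depth suffices for a $2\varepsilon$-Nash equilibrium.*

Together with Theorem 3.4, this separates constant-sum from general-sum games exponentially in depth.

### 4.2 Correlated Equilibria

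Equivariance alone costs no welfare for correlated equilibria, because an optimal one can be averaged over the symmetries of the game (see Duan et al., 2023b). Order-2 architectures can nevertheless lose almost all of the available gain.

**Theorem 4.2.** *Let $n\ge7$ and $s=\lfloor(n-3)/2\rfloor$. There are $n\times n$ games $G,G'$ with the following properties. Every joint action of $G$ has welfare at least $1$, and $G$ has a CE of welfare $3/2$. Any order-2 solver, of any depth, that outputs an $\varepsilon$-CE of $G'$ has welfare at most $1+2\varepsilon+2/s$ on $G$.*

A correlated deviation involves three actions: the recommendation, its replacement and the opponent's action. Tokens on triples remove the obstruction.

**Theorem 4.3.** *Let $\varepsilon>0$. For every finite family of $n\times n$ games, some order-3 solver of depth $3\lceil\varepsilon^{-2}\ln n\rceil$ outputs on each game an $\varepsilon$-CE whose welfare is at least that of every exact CE.*

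## 5 CONCLUDING REMARKS

Equivariant networks can represent Nash equilibria, but at any fixed order they need depth linear in the number of actions. Optimal correlated play needs only logarithmic depth once the order is right.

The results have limits. The upper bounds concern representation and do not bound the width. The constants in the lower bounds are not optimized. Models with random features or action identifiers lie outside Definitions 3.1 and 3.5. The hard games have many equal payoffs, although a continuous solver that fails on a game also fails on a neighborhood of it. We do not know whether logarithmic order allows polylogarithmic depth for approximate Nash equilibria.

## A RELATED WORK

**Networks for Games.** Hartford et al. (2016) used row and column pooling to predict human play. Marris et al. (2022) built equivariant solvers for Nash, correlated and coarse correlated equilibria. Liu et al. (2024) used attention over action embeddings, and Thoma et al. (2026) use equilibrium networks as differentiable blocks. The limitations found by Duan et al. (2023b) concern which equilibrium can be selected. Our depth bound holds when any approximate equilibrium is acceptable.

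**Networks for Convex Programs.** Grohe et al. (2014) showed that color refinement reduces a linear program to a quotient, and Chen et al. (2023) obtained representation theorems for graph networks along these lines. Theorem 3.3 applies the quotient idea to games. Qian and Morris (2026) show that semidefinite programs call for stronger architectures than standard graph networks, which parallels Section 4.2. Logarithmic iteration counts for constant-sum games are classical (Freund and Schapire, 1999). To retain optimal welfare we use an entropy argument of the kind used for regularity lemmas (Tao, 2006).

**Hardness of Approximate Equilibria.** Lipton et al. (2003) gave a quasi-polynomial algorithm, which Rubinstein (2016) showed to be essentially optimal under an exponential time hypothesis for PPAD. Unconditional bounds are known for communication protocols (Göös and Rubinstein, 2018) and for a class of sum-of-squares rounding algorithms (Kothari and Mehta, 2018). Those models do not cover networks of unlimited width that read both payoff matrices. Our path game is a discrete form of the construction of Hirsch et al. (1989): motion is forward on a path, backward near it, and toward the start elsewhere.

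**Lower Bounds for Symmetric Computation.** Hiding information behind local linear constraints is due to Cai et al. (1992), and Fürer (2001) used it to force linearly many WL iterations. Slow refinement does not by itself make equilibria hard, as Theorem 4.1 shows. The new step is to make every equilibrium available to the solver depend on the slowly revealed information. Our agreement condition is the row-versus-column check from low-degree testing (Polishchuk and Spielman, 1994). The passage from tuples to circuits follows the support method of Anderson and Dawar (2017) and Dawar and Wilsenach (2020).

## B PROOFS AND ADDITIONAL RESULTS

### B.1 Proofs for Section 3

#### B.1.1 Upper Bounds

*Proof of Lemma 3.2.* On a finite family, finitely many features occur at each layer. Encode them as one-hot vectors. With zero queries and keys, head $i$ returns the average of the encodings of $h^t(\mathbf v[i\to w])$. Since $|V|=2n$ is fixed, this average determines their multiset. A residual connection keeps $h^t(\mathbf v)$ in separate channels. A ReLU MLP can interpolate any function on a finite set, so it can apply $U_t$ and encode the result. Finally, mean pooling determines $\mathcal H$, and another MLP applies $\rho$. ∎

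*Proof of Theorem 3.3.* The partition of $V$ by $\chi_t$ starts with two classes and only refines. Once a round leaves it unchanged, so do all later rounds. It is therefore stable at $T=2n-2$.

Form the quotient game whose actions are the classes of $\chi_T$ and whose payoffs are the block averages of $R$ and $C$. The multiset of triples $(\operatorname{tp}(v,w),\chi_T(v),\chi_T(w))$ determines this game and the class sizes. For each such multiset, fix a Nash equilibrium of the quotient. The readout spreads the probability of each class uniformly over its members.

By stability, all actions in one class have the same average payoff against each opposing class. Hence every action earns exactly what its class earns in the quotient equilibrium, and no deviation is profitable. ∎

#### B.1.2 A Game on a Path

We work with integer payoffs in $[-24,26]$ and rescale at the end. Let $\kappa(i)=\max(0,25-i^2)$. Its values at $|i|=0,1,\dots,5$ are $25,24,21,16,9,0$. Hence, for integers $i,j$,
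$$|i|\le4\ \text{ and }\ |i|<|j|\quad\Longrightarrow\quad\kappa(i)\ge\kappa(j)+1.\tag{1}$$

The game $P_L$ has row actions $(a,z)$, column actions $(b,e,z')$, and one more column action $\star$. Here $a,b\in\{0,\dots,L\}$ are *positions*, $e\in\{-1,+1\}$ is a *direction*, and $z,z'\in\{0,1\}$. An action is *active* if its last entry is $1$ and *inactive* if it is $0$. The payoffs against the row action $(a,z)$ are as follows.

| Column action | Row payoff | Column payoff |
|---|---|---|
| $(b,+1,z')$ | $zz'\kappa(a-b-1)$ | $2zz'\kappa(a-b)-24$ |
| $(b,-1,z')$ | $zz'\kappa(a-b+1)$ | $zz'\kappa(a-b)$ |
| $\star$ | $25z\,\mathbf 1[a=0]$ | $23$ |

The column player locates the row player and names a *target* $b+e$, which the row player wants to match. She points forward if he is well concentrated and backward if he is slightly spread out. Otherwise she recalls him to position $0$ by playing $\star$.

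**Lemma B.1.** *In every $\frac1{10}$-well-supported equilibrium $(x,y)$ of $P_L$, the row player plays $(L,1)$ with probability one.*

*Proof.* Put $\varphi(b)=\mathbb E_x[z\kappa(a-b)]$ and $\lambda=\max_b\varphi(b)$. Let $\psi(a)$ be the payoff of $(a,1)$ against $y$.

Since $\star$ earns $23$, every column action in the support earns at least $22.9$. So every such action other than $\star$ is active and has $\varphi(b)\ge22.9$. If $|b-b'|\ge3$, then $\kappa(a-b)+\kappa(a-b')\le45$ for all $a$. Therefore *the positions in the support of $y$ differ by at most 2*, and their targets differ by at most 4.

The row player can earn at least $25y(\star)$ at position $0$, and at least $16(1-y(\star))$ at any position in the support of $y$. His best payoff is thus at least $8$, so he plays only active actions. From now on we identify these with their positions.

*Case 1: $y(\star)>0$.* Then $\lambda\le23.1$. Forward actions earn at most $22.2$ and are not played. Since $\lambda<25$, the strategy $x$ is not concentrated at $0$, so its largest position $a^*$ is at least $1$. We have
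$$25(1-y(\star))\ \ge\ \psi(a^*)\ \ge\ \psi(0)-0.1\ \ge\ 25y(\star)-0.1,$$
which gives $1-y(\star)>0.49$. Let $b^*$ be the largest position in the support of $y$.

Suppose $b^*>a^*$. Then $b^*-1$ is closer than $b^*$ to every position in the support of $x$. The positions with $\kappa(a-b^*)>0$ have mass at least $\varphi(b^*)/25>0.9$. By (1), $\varphi(b^*-1)>\varphi(b^*)+0.9$. This contradicts the fact that $(b^*,-1,1)$ is played.

Suppose $b^*\le a^*$, and let $a'=\max(b^*-1,0)<a^*$. Every played target is at most $a'$ and within distance 2 of it. By (1), $\psi(a')\ge\psi(a^*)+0.49$. This contradicts the fact that $a^*$ is played. So Case 1 cannot occur.

*Case 2: $y(\star)=0$.* The played targets lie in $[-1,L+1]$. Let $I$ be the image of their convex hull under the nearest-point map onto $[0,L]$. Every point of $I$ is within distance 4 of every played target. For a position outside $I$, the nearest point of $I$ is strictly closer to every played target. By (1), the support of $x$ lies in $I$.

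On $I$ we have $\psi(a)=\text{const}-(a-\bar\tau)^2$, where $\bar\tau$ is the mean target. If two played positions satisfied $a''\ge a+2$, then $\psi(a+1)\ge\min(\psi(a),\psi(a''))+1$, which is impossible. Hence the support of $x$ lies in $\{a_0,a_0+1\}$, where $a_0$ is its minimum.

Evaluating $\varphi$ at the heavier of these two positions gives $\lambda\ge24.5$. The best forward action then earns $2\lambda-24\ge\lambda+0.5$, so no backward action is played. By (1), $\varphi(b)\le\varphi(a_0)-1$ for $b<a_0$, so no such position is played either. All played targets are therefore at least $a_0+1$. Since $a_0\in I$, this forces $a_0=L$. ∎

The next step is the usual conversion to well-supported equilibria (Chen et al., 2009).

**Corollary B.2.** *Every $\frac1{40000}$-Nash equilibrium $(x,y)$ of $P_L$ has $x(L,1)>1/2$.*

*Proof.* By Markov's inequality, each player puts mass at most $1/2000$ on actions that earn more than $1/20$ below a best response. Condition both strategies on avoiding these actions. Each strategy moves by at most $1/2000$ in total variation, so the payoff of each action moves by at most $50/2000=1/40$. The new pair is $\frac1{10}$-well-supported. Lemma B.1 gives $x(L,1)\ge1-1/2000$. ∎

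#### B.1.3 Adding Keys

Fix $k\ge2$. Let $m$ be the power of two in $[10^7k,\,2\cdot10^7k)$, and let $q=16m$. Choose an additive subgroup $K\subset\mathbb F_q$ of size $m$. Number its cosets from $0$ to $15$, and let $K_j$ be the coset numbered $j\bmod16$. A *key* is a polynomial over $\mathbb F_q$ of degree at most $k-2$.

The game $Q_{L,k}$ has the following actions, where $a,b,e$ are as before and $f,g$ are keys:

- row actions $(a,r,f)$ with $r\in K_a$;
- column actions $(b,e,c,g)$ with $c\in K_b$, and the action $\star$.

Its payoffs are those of $P_L$, with $zz'$ replaced by $\mathbf 1[f(c)=g(r)]$. In the payoff against $\star$, we replace $z$ by $\mathbf 1[f=0]$.

Each player has at most $2(L+1)mq^{k-1}+1\le(L+1)q^k$ actions. Given $n\ge q^k$, take $L=\lfloor n/q^k\rfloor-1$. Pad both sides to $n$ actions with copies of an inactive action of $P_L$, using $0$ for the indicators above whenever a padding action is involved.

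We *project* actions to $P_L$ by
$$(a,r,f)\mapsto(a,\mathbf 1[f=0]),\qquad (b,e,c,g)\mapsto(b,e,\mathbf 1[g=0]).$$
The action $\star$ and the padding actions project to their originals. A strategy is *invariant* if it is fixed by every relabeling of actions that preserves both payoff matrices.

**Lemma B.3.** *Rescale the payoffs of $Q_{L,k}$ to $[0,1]$ by $u\mapsto(u+24)/50$. If $(x,y)$ is a $10^{-7}$-Nash equilibrium and both strategies are invariant, then $\sum_r x(L,r,0)>1/2$.*

*Proof.* We compute with the unscaled payoffs. For $\alpha,\beta\in K$ and $\mu\in\mathbb F_q^\times$, consider the relabeling
$$(a,r,f)\mapsto\big(a,\ r+\alpha,\ \mu f(\cdot-\beta)\big),\qquad (b,e,c,g)\mapsto\big(b,\ e,\ c+\beta,\ \mu g(\cdot-\alpha)\big),$$
which fixes all other actions. It preserves the condition $f(c)=g(r)$ and the condition $f=0$, so it preserves payoffs.

Draw two actions independently from any two invariant strategies. We may apply independent uniform relabelings $(\alpha,\beta,\mu)$ and $(\alpha',\beta',\mu')$ to them without changing their joint law. If both have keys, the agreement condition becomes
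$$\mu f(c+\beta'-\beta)=\mu' g(r+\alpha-\alpha').$$
It always holds if $f=g=0$. Suppose $f\ne0$. The argument of $f$ is uniform on $m$ points, so the left side vanishes with probability at most $(k-2)/m$. When it does not vanish, the choice of $\mu$ makes it equal to the right side with probability at most $1/(q-1)$. Agreement therefore has probability at most $k/m$. The case $g\ne0$ is symmetric.

It follows that the expected payoffs of two invariant strategies are within $50k/m$ of those of their projections in $P_L$. Every action of $P_L$ is the projection of an invariant strategy for the relabelings above, namely the uniform distribution on its preimage, and only those relabelings were used in the estimate. So a deviation from the projection of $(x,y)$ gains at most
$$50\cdot10^{-7}+100k/m\ \le\ 1.5\cdot10^{-5}\ <\ 1/40000 .$$
Corollary B.2 completes the proof. ∎

#### B.1.4 Keys Are Revealed Slowly

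The *site* of a row action $(a,r,f)$ is $(\mathrm{row},a,r)$. The site of a column action $(b,e,c,g)$ is $(\mathrm{col},b,c)$. The remaining actions have no site. A row site and a column site are *adjacent* if their positions differ by at most 5. Between nonadjacent sites, every value of $\kappa$ in the payoff table is zero, so payoffs do not depend on keys.

For an integer $t\ge0$, call two tuples $\mathbf v,\mathbf v'$ of actions *$t$-related* if there are keys $\Delta_p$, one for each site $p$ occurring in $\mathbf v$, such that:

1. $\mathbf v'$ arises from $\mathbf v$ by adding $\Delta_p$ to the key of each entry with site $p$;
2. $\Delta_p(c)=\Delta_{p'}(r)$ for all adjacent sites $p=(\mathrm{row},a,r)$ and $p'=(\mathrm{col},b,c)$ occurring in $\mathbf v$;
3. $\Delta_p=0$ whenever the position of $p$ is at most $5t$.

This relation is preserved by taking subtuples, reordering both tuples alike, and decreasing $t$.

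**Lemma B.4.** *Let $\mathbf v,\mathbf v'$ be $t$-related.*

*(a) They have the same type.*

*(b) If $t\ge1$ and their length is at most $k-1$, there is a bijection $\pi:V\to V$ such that $(\mathbf v,w)$ and $(\mathbf v',\pi(w))$ are $(t-1)$-related for every $w$.*

*Proof.* (a) Owners are unchanged. Equalities are preserved because entries at the same site receive the same shift. Condition 2 preserves agreement between adjacent sites. Condition 3 fixes the keys at position $0$, so it preserves the payoffs against $\star$. No other payoff depends on keys.

(b) Keep $\Delta_p$ for the sites of $\mathbf v$. For each other site $p$, choose $\Delta_p$ separately, as follows.

If $p$ has position at most $5(t-1)$, put $\Delta_p=0$. Every adjacent site of $\mathbf v$ has position at most $5t$ and shift zero, so condition 2 holds.

Otherwise, condition 2 prescribes the value of $\Delta_p$ at one field element for each adjacent site of $\mathbf v$. There are at most $k-1$ such sites, and their field elements are distinct. Indeed, two of them at the same position have different elements by definition. Two at different positions are at most 10 apart, so their elements lie in different cosets of $K$. Interpolation gives a suitable polynomial of degree at most $k-2$.

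Let $\pi$ add $\Delta_p$ to the keys at each site $p$ and fix the actions without a site. This is a bijection. The tuple $(\mathbf v,w)$ contains at most one new site, so conditions 1–3 hold for it with $t-1$ in place of $t$. ∎

*Proof of Theorem 3.4.* We may assume $n>(10^9k)^k$, since otherwise the bound is trivial. Note that $(10^9k)^k\ge5q^k$. Use the rescaled game $Q_{L,k}$ with $L=\lfloor n/q^k\rfloor-1$.

We claim that $t$-related $k$-tuples have the same feature $h^t$. For $t=0$ this is Lemma B.4(a). For $t\ge1$, the tuples have the same feature $h^{t-1}$ by induction. For each $i$, delete position $i$ and apply Lemma B.4(b). This matches the tuples $\mathbf v[i\to w]$ bijectively with $(t-1)$-related tuples $\mathbf v'[i\to\pi(w)]$. So all arguments of $U_{t-1}$ agree, which proves the claim.

Suppose $5T<L$. For any $r$ and keys $f,f'$, the constant tuples on $(L,r,f)$ and $(L,r,f')$ are $T$-related. Hence $x(L,r,f)$ does not depend on $f$, and
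$$\sum_r x(L,r,0)\le q^{-(k-1)}<1/2.\tag{2}$$
Features are preserved by every payoff-preserving relabeling, by induction on the layer. The output strategies are therefore invariant, and (2) contradicts Lemma B.3. We conclude that
$$T\ \ge\ \frac L5\ \ge\ \frac{n}{5q^k}-\frac25\ \ge\ \frac n{(10^9k)^k}-1.\qquad∎$$

#### B.1.5 Equivariant Circuits

We use the following consequence of Dixon and Mortimer (1996, Theorem 5.2A). *If $n\ge10$ and $1\le s\le n/4$, every subgroup of the alternating group $\operatorname{Alt}(n)$ of index less than $\binom ns$ contains the pointwise stabilizer in $\operatorname{Alt}(n)$ of some set of fewer than $s$ points.*

*Proof of Theorem 3.6.* Put $k=4s$. We may again assume $n>(10^9k)^k$, and we use the same game $Q_{L,k}$. Let $\Sigma=\operatorname{Alt}(A)\times\operatorname{Alt}(B)$.

*Naming the gates.* In each factor of $\Sigma$, the stabilizer of a gate has index less than $\binom ns$. So each gate $g$ has a *support*: a tuple $\mathbf v_g$ of distinct actions, fewer than $s$ from each player, such that every element of $\Sigma$ fixing $\mathbf v_g$ fixes $g$. For inputs and outputs, take the actions that index them.

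Choose one gate $g$ from each $\Sigma$-orbit. Let $\mathbf v$ be a tuple of distinct actions with the same owners as $\mathbf v_g$. Define $g[\mathbf v]=\theta g$ for any $\theta\in\Sigma$ with $\theta\mathbf v_g=\mathbf v$. Such a $\theta$ exists because $\operatorname{Alt}(n)$ is $(n-2)$-transitive, and the result does not depend on its choice. We have $\theta(g[\mathbf v])=g[\theta\mathbf v]$ for all $\theta\in\Sigma$.

Two facts follow. All gates in one orbit have the same number of names. Also, the labeled wires from $g'[\mathbf w]$ to $g[\mathbf v]$ depend only on $g$, $g'$ and the equalities between the entries of $\mathbf v$ and $\mathbf w$.

*Comparing values.* We claim that if $g$ has depth $D$ and $\mathbf v,\mathbf v'$ are $2sD$-related, then $g[\mathbf v]$ and $g[\mathbf v']$ have the same value. For inputs this is Lemma B.4(a).

Let $D\ge1$, and let $g'$ represent an orbit of smaller depth, with support length $j<2s$. Apply Lemma B.4(b) $j$ times. This is allowed because all tuples involved have length less than $4s=k$. We obtain a bijection $\mathbf w\mapsto\mathbf w'$ of $V^j$ such that $(\mathbf v,\mathbf w)$ and $(\mathbf v',\mathbf w')$ are $2s(D-1)$-related.

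These two tuples have the same type. So $\mathbf w$ names a gate in the orbit of $g'$ exactly when $\mathbf w'$ does, and the wires from $g'[\mathbf w]$ to $g[\mathbf v]$ match those from $g'[\mathbf w']$ to $g[\mathbf v']$. By induction, $g'[\mathbf w]$ and $g'[\mathbf w']$ have the same value. Dividing multiplicities by the number of names per gate, we see that this orbit sends the same multiset of labeled values to $g[\mathbf v]$ and $g[\mathbf v']$. This holds for every orbit, which proves the claim.

*Conclusion.* Let the circuit have depth $D$. If $10sD<L$, the claim applied to the output gates gives (2). Equivariance makes the output strategies invariant, so this contradicts Lemma B.3. Hence $2sD\ge L/5\ge n/(10^9k)^k-1$, as stated.

For polynomial size, take $s$ constant. For size $n^{o(\log n/\log\log n)}$, the bound $\binom ns\ge n^{s/2}$ for $s\le\sqrt n$ lets us take $s=o(\log n/\log\log n)$. Then $2s(4\cdot10^9s)^{4s}=n^{o(1)}$. ∎

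### B.2 Proofs for Section 4

*Proof of Theorems 4.1 and 4.3.* The *round-$t$ color* of a joint action $(a,b)$ is $(\operatorname{tp}(a,b),\chi_t(a),\chi_t(b))$ in the CCE case, and $\xi_t(a,b)$ in the CE case. Put $J=\lceil\varepsilon^{-2}\ln n\rceil$ and $T=3J$, and let the solver compute these colors up to round $T$.

It suffices to define the readout on one group of games that share the final multiset $\mathcal H$. Call a function on joint actions *$t$-measurable* if it is one function of the round-$t$ color throughout this group. For $t\le T$, the sum of such a function is the same in every game of the group.

*Best deviations cost three rounds.* Let $\sigma$ be a $t$-measurable distribution with $t+3\le T$. We construct a $(t+3)$-measurable function $F$, with values in $[0,1]$, that gives the row payoff after a best deviation from $\sigma$.

In the CCE case, the marginal $y(b)=\sum_a\sigma(a,b)$ is a function of $\chi_{t+1}(b)$. So $(Ry)(a')$ is a function of $\chi_{t+2}(a')$. Its maximum and its number of maximizers are determined by $\mathcal H$. Let $\pi$ be uniform on the maximizers. Then $F(a,b)=\sum_{a'}\pi(a')R(a',b)$ is a function of $\chi_{t+3}(b)$.

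In the CE case, $\sum_b\sigma(a,b)R(a',b)$ is a function of $\xi_{t+1}(a,a')$. Let $\pi(\cdot\mid a)$ be uniform on the $a'$ that maximize this sum. Then $\pi(a'\mid a)$ is a function of $\xi_{t+2}(a,a')$, and $F(a,b)=\sum_{a'}\pi(a'\mid a)R(a',b)$ is a function of $\xi_{t+3}(a,b)$.

In both cases the row player's largest gain is $\mathbb E_\sigma[F-R]$, and the column player is treated symmetrically. So the gains and the welfare of $\sigma$ are the same in all games of the group. It is therefore enough to find a suitable $\sigma$ for the game in the group whose optimal equilibrium welfare is largest.

*Choosing a round.* Let $\sigma^*$ be an optimal exact equilibrium of that game. Let $\sigma_t$ be obtained by averaging $\sigma^*$ over each round-$t$ color class. Then $\sigma_t$ and $\sigma^*$ give the same expectation to every $t$-measurable function, including $R$ and $C$. Since the partitions are nested,
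$$\operatorname{KL}(\sigma_{t+3}\,\|\,\sigma_t)=\operatorname{Ent}(\sigma_t)-\operatorname{Ent}(\sigma_{t+3}),$$
where the Shannon entropies lie in $[0,2\ln n]$. For some $t\in\{0,3,\dots,T-3\}$, this divergence is at most $2\ln n/J\le2\varepsilon^2$. By Pinsker's inequality, $\sigma_t$ and $\sigma_{t+3}$ are within $\varepsilon$ in total variation. With $F$ constructed for $\sigma_t$,
$$\mathbb E_{\sigma_t}F\ \le\ \mathbb E_{\sigma_{t+3}}F+\varepsilon\ =\ \mathbb E_{\sigma^*}F+\varepsilon\ \le\ \mathbb E_{\sigma^*}R+\varepsilon\ =\ \mathbb E_{\sigma_t}R+\varepsilon .$$
The second inequality holds because $\sigma^*$ is an exact equilibrium. The same bound holds for the column player, and $\sigma_t$ has the welfare of $\sigma^*$. The readout outputs $\sigma_t$.

*Constant-sum games.* The marginals $x,y$ of the $\varepsilon$-CCE $\sigma_t$ are functions of $\chi_{t+1}$, so they can be output at depth $T$. If $R+C$ is constant, then
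$$\max_a(Ry)(a)\le\mathbb E_{\sigma_t}R+\varepsilon\qquad\text{and}\qquad\min_b(R^\top x)(b)\ge\mathbb E_{\sigma_t}R-\varepsilon.$$
Hence $(x,y)$ is a $2\varepsilon$-Nash equilibrium. ∎

*Proof of Theorem 4.2.* Identify both action sets with $\mathbb Z_n$. For $S\subset\mathbb Z_n\setminus\{0,1\}$, define
$$(R,C)(a,b)=\begin{cases}(3/4,\,3/4)&a-b\in\{0,1\}\quad\text{(cooperative)},\\(1,\,0)&a-b\in S\quad\text{(tempting)},\\(1/2,\,1/2)&\text{otherwise}\quad\text{(neutral)}.\end{cases}$$
The game $G$ uses $S=\{3,5,\dots,2s+1\}$, and $G'$ uses $S=\{2,3,\dots,s+1\}$. Cooperative cells have welfare $3/2$, and all others have welfare $1$.

In $G$, the uniform distribution on cooperative cells is a CE. The column player already receives her largest payoff. A deviating row player faces two consecutive differences $a-b$ with equal probability. Both neighbors of a tempting difference are neutral, so he earns at most $3/4$.

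In both games, every row and every column contains two cooperative cells, $s$ tempting cells and $n-s-2$ neutral cells. By induction on $t$, the feature $h^t(v,w)$ of an order-2 solver depends only on $\operatorname{tp}(v,w)$, in the same way for both games. The multiset $\mathcal H$ is also the same. So the output is uniform within each of the three kinds of cell, and gives the same total mass $p$ to cooperative cells in both games.

In $G'$, consider the deviation $a\mapsto a+2$. It gains $1/4$ on every cooperative cell and loses nothing on neutral cells. It loses $1/2$ on a fraction $2/s$ of the tempting cells and nothing on the rest. Hence $\varepsilon\ge p/4-1/s$. The welfare on $G$ is therefore $1+p/2\le1+2\varepsilon+2/s$. ∎
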